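# Closed formulae and chaos for drop-tail in a TCP mean field model with large windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reynier's mean field model describes many TCP Reno users with a common propagation delay, a maximal window $W$, and acknowledgements clocked by the bottleneck. He asked for closed formulae for the utilization under drop-tail. We obtain them at both ends of the load range. The results hold for large windows, and for solutions that start when the buffer fills after a loss-free period, with a bounded relative variance of windows.

When $W$ is far above the mean window, these solutions approach one universal sawtooth. Full utilization then needs a buffer equal to a universal fraction, between $0.53$ and $0.70$, of the bandwidth-delay product.

At a small relative overload $\eta$, they approach a different sawtooth. To leading order, its period is $3W/10$ round trips and each overflow destroys $5\eta$ packets per user. At order $\eta^2$ the dynamics is chaotic: the loss bursts can follow any infinite concatenation of two patterns.

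## 1 Introduction

### 1.1 The drop-tail issue

A drop-tail router destroys packets only when its buffer is full. Users learn of these losses one round trip later, and many of them reduce their windows together. If the queue then empties, bandwidth is wasted.

RED [15] was designed to avoid this waste, and buffers are sized to absorb it. In both cases one needs to know how large the collective reduction is. It depends on how many packets are lost, on the windows of the users who lose them, and on what earlier overflows did to those windows.

### 1.2 Previous works and motivation

Reynier [1] added two features to the mean field model of [2, 3]: the maximal window, and the clocking of acknowledgements by the router. His analysis concerns RED. He studied drop-tail by simulation, observed a loss of bandwidth soon after congestion starts, and left closed formulae for drop-tail as an open problem.

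Both features matter here. Clocking makes an overflow last exactly one round trip. The maximal window determines how many packets it destroys, because users at the maximum do not push the queue.

### 1.3 Outline

Section 2 gives the model, and Section 3 reduces it to a recursion between overflows. Sections 4 and 5 solve this recursion for strong and for early congestion. Section 6 proves chaos. Section 7 compares drop-tail with RED.

### 1.4 New results

Let $C$ be the number of packets per user held by the line and the full buffer together. Let $b\in(0,1)$ be the share of the buffer in this number, and let $\eta=1-C/W$ be the overload. Throughout, $b$ is fixed, $C$ is large, and drop-tail solutions start from a *regular overflow* (Section 2.3). Write $U$ for the long-run utilization.

- **Strong congestion (Theorem 2).** As $C$ and $W/C$ tend to infinity,
$$U\to\frac{\theta(2-\theta)}{\theta(2-\theta)+(\theta-b)_+^2}.$$
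The universal constant $\theta\in(0.35,0.41)$ is defined by the fixed point of an explicit contraction.

- **Early congestion (Theorem 3).** For $\eta$ small, and then $C$ large enough,
$$U=1-\frac{(5\eta/2-b)_+^2+(\eta/2-b)_+^2}{6\eta}+O(\eta^2).$$

- **Chaos (Theorem 4).** Again for $\eta$ small and then $C$ large, the signs of the variations of successive loss bursts realize every concatenation of $(+,-,-)$ and $(+,+,-,-)$.

For intermediate loads we prove only a bound (Theorem 1). The thresholds on $C$ and $\eta$ are not explicit.

## 2 Model and equations

We take the mean field equations of [1] as the definition of the model.

### 2.1 Evolution of the windows

The window $w(t)\in[0,W]$ of a tagged user grows at speed $A(t)$ while $w<W$. It is halved at rate $A(t)\kappa(t)w(t)$. With $F=\mathbb Ew$, $F_2=\mathbb Ew^2$ and $M=\mathbb P(w=W)$, this gives
$$F'=A\,(1-M-\kappa F_2/2).\tag{1}$$

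### 2.2 Delay, queue and losses

Let $T$ be the propagation delay, $Q\in[0,Q_{max}]$ the queuing delay, and $K$ the drop probability. Let $C$, $B_i$ and $B_o$ be the capacity and the incoming and outgoing bandwidths, all per user.

The feedback at time $t$ concerns packets that arrived at the time $\tau$ defined by $t=\tau+T+Q(\tau)$. The equations are
$$\kappa(t)=K(\tau),\qquad A(t)=\frac{B_o(t-T)}{(1-\kappa(t))F(\tau)},\qquad B_i(t)=F'(t)+\frac{B_o(t-T)}{1-\kappa(t)},\tag{2}$$
$$CQ'=B_i(1-K)-B_o.\tag{3}$$
Here $B_o=C$ if $Q>0$, and $B_o=\min(C,B_i)$ if $Q=0$. Drop-tail means
$$K=(1-C/B_i)_+\,\mathbf 1_{Q=Q_{max}}.$$
Since $\tau\le t-T$, the system is solved by steps of length $T$ as long as $B_i>0$.

### 2.3 Units and initial states

Choose the time unit so that $T+Q_{max}=1$, and put
$$b=Q_{max},\qquad \rho=W/C\in(1,\infty],\qquad \eta=1-1/\rho.$$

There is a **regular overflow** at time $s$ if:

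- on $[s-1,s)$ we have $K=0$, $B_o=C$, $F=C(T+Q)$ and $0\le F'\le2$;
- $F(s)=C$, $F_2(s)\le\frac32C^2$, and $w(s)$ is a bounded random variable.

This describes a buffer that fills after a loss-free period. Until Section 7, a *solution* is a drop-tail solution with a regular overflow at $t_0=0$. The letter $U$ denotes any limit point of $(Ct)^{-1}\int_0^tB_o$ as $t\to\infty$.

## 3 From one overflow to the next

### 3.1 The three phases of a cycle

**Lemma 1.** *Fix $b$ and a positive lower bound on $\eta$. For $C$ large, every solution exists for all time. It has regular overflows at times $t_0<t_1<\cdots$, with $t_{n+1}-t_n$ of order $C$. Packets are lost exactly during the intervals $(t_n,t_n+1)$.*

*Let $\ell_n$ be the number of packets lost per user in the $n$-th interval, and put*
$$d_n=1-\frac{F(t_n+2)}C,\qquad g_n=\frac1C\int_{t_n+2}^{t_{n+1}}A,\qquad f_n(u)=\mathbb E\min\Big(\rho,\frac{w(t_n+2)}C+u\Big).$$
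*Then, with uniform errors $O(1/C)$,*
$$\frac{t_{n+1}-t_n}{C}\simeq\int_0^{g_n}\max(T,f_n),\qquad \frac1{C^2}\int_{t_n}^{t_{n+1}}B_o\simeq\int_0^{g_n}f_n.\tag{4}$$

*Proof.* It suffices to treat the first cycle. The letter $c$ denotes positive constants.

**Overflow, $0<t<1$.** Here $\tau\in(-1,0)$, so $\kappa=0$ and $A=C/F(\tau)=1+O(1/C)$. Since $B_i=C+F'\ge C$, the buffer stays full. The loss rate is
$$k:=B_iK=F'=A(1-M).$$
As $M\le F/W$, we have $\eta-O(1/C)\le k\le1+O(1/C)$.

**Back-off, $1<t<2$.** Here $\tau=t-1$. While $B_i\ge0$, the queue cannot empty before time $1+b$, so $B_o(t-T)=C$. With $k^-=k(t-1)$, equation (2) gives
$$A=\frac{C+k^-}{F(t-1)},\qquad A\kappa=\frac{F'(t-1)}{F(t-1)},\qquad B_i=C+k^-+F'.\tag{5}$$

Windows have grown by $O(1)$ since time $0$, so $F_2\le\frac32C^2+O(C)$. By (1), $F'\ge-\frac34C-O(1)$. Hence $B_i\ge C/5$ and $F\ge C/5$.

It follows that $F_2\ge C^2/25$, so both $F'$ and $B_i-C$ are at most $-cC$. Thus nothing is lost in this phase, $F(2)\le(1-c)C$, and $Q(2)\le(b-c)_+$.

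**Recovery.** Let $t_1$ be the next time at which $Q=b$. On $(2,t_1)$ we have $K=\kappa=0$. By steps of length $T$,
$$C/5\le B_i\le C+5,\qquad 0\le F'\le A\le5.$$
Differentiation, using (2) and (3), shows that on $[0,t_1]$
$$F(t)=CQ(t)+\int_{t-T}^tB_o+\int_{t-1}^tk.\tag{6}$$
The last term vanishes for $t\ge2$. So during recovery $F\le C$, $A\ge1/6$ and $F'\ge\eta A$. This gives $t_1=O(C)$. Also $CQ'\le5$, so $t_1>3$.

Let $3\le t\le t_1$. If $Q$ vanishes somewhere on $[t-T,t]$, then $CQ(t)\le5$. Otherwise (6) gives $CQ(t)=F(t)-CT$. In both cases
$$(F-CT)_+\le CQ\le(F-CT)_++5.\tag{7}$$
At $t_1$ the second case applies. Hence $F(t_1)=C$ and $t_1\ge cC$. On $[t_1-3,t_1]$ we have $F\ge C-15$, so $Q>0$. This gives all the conditions of a regular overflow except the one on $F_2$.

**The second moment.** Put $y_j=\mathbb E(w/C)^j$ and $\Lambda=CA\kappa$. On $(0,2)$,
$$y_1'=-\tfrac12\Lambda y_2+O(1/C),\qquad y_2'=-\tfrac34\Lambda y_3+O(1/C).$$
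Since $y_1y_3\ge y_2^2$ and $y_1\ge1/5$,
$$\big(\log y_2-\tfrac32\log y_1\big)'\le O(1/C).\tag{8}$$
So at time $2$ the variance of $w/C$ is at most $\frac32y_1^{3/2}-y_1^2+O(1/C)$. The function $\frac32y^{3/2}-y^2$ increases strictly to $1/2$ on $[0,1]$, and $y_1(2)\le1-c$. The variance is therefore at most $1/2$. Recovery applies a 1-Lipschitz map to $w$, which cannot increase it.

**The integrals.** Cut $[4,t_1]$ into intervals of length $T$. By (6) and (7), the interval starting at $t$ receives $\min(F,CT)+O(1)$ acknowledgements per user. Over it, $C^{-1}\int A$ therefore increases by
$$\Delta u=\frac{T}{C\max(T,F/C)}+O(C^{-2}),$$
and the number of acknowledgements is $CF\,\Delta u+O(1)$. Since $F/C=f_0(u)$, summing over the $O(C)$ intervals gives (4). ∎

### 3.2 The limit recursion

The **halving process** jumps from $z$ to $z/2$ at rate $z$. Its generator is
$$J\psi(z)=z\big(\psi(z/2)-\psi(z)\big).$$

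An **$\eta$-orbit** consists of random variables $X_n\in[0,\rho]$, with $\mathbb EX_n=1$ and $\mathbb EX_n^2\le3/2$, and of numbers $\ell_n,g_n\ge0$, subject to the following rule. If $Z_n$ is the state at time $\ell_n$ of the halving process started from $X_n$, then
$$X_{n+1}=\min(\rho,Z_n+g_n),\qquad \mathbb P(Z_n+g_n<\rho)\le\ell_{n+1}\le\mathbb P(Z_n+g_n\le\rho).\tag{9}$$
We put $d_n=1-\mathbb EZ_n$ and $f_n(u)=\mathbb E\min(\rho,Z_n+u)$. The orbit is **complete** if it is indexed by $\mathbb Z$.

**Lemma 2.** *Take solutions with $C_j\to\infty$ and $\eta_j\to\eta\in(0,1]$, and indices $n_j\to\infty$. Along a subsequence, the cycles numbered $n_j+n$, $n\in\mathbb Z$, converge to a complete $\eta$-orbit. That is, the laws of $w/C$ at the overflow and two time units later converge weakly, and $\ell,d,g,f$ converge. For $n_j=0$ the same holds with an orbit indexed by $n\ge0$.*

*Proof.* Second moments are bounded, $\ell_n\le2$, and $g_n\le1/\eta_j$. A diagonal extraction gives convergence of the laws, of their means, and of $\ell$ and $g$.

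During $(t_n,t_n+2)$ the total growth of $w/C$ is $O(1/C)$. By (5),
$$\int CA\kappa=C\log(1+\ell_n/C)=\ell_n+O(1/C).$$
Couple $w/C$ with a halving process run on this clock. Their jump rates differ by $O(1/C)$ as long as they have jumped together. So they make the same jumps outside an event of probability $O(1/C)$. This identifies $Z_n$.

Recovery gives the first relation in (9). Finally $\ell_{n+1}=\int A(1-M)$, over an interval on which $A=1+O(1/C)$ and $w/C$ grows by $O(1/C)$. The portmanteau theorem gives the inequalities in (9). ∎

We use Lemma 2 by contradiction. A bound valid on all complete $\eta$-orbits holds, up to any prescribed error, for all solutions once $C$ and $n$ are large. By (4), a bound on
$$u_n=\int_0^{g_n}f_n\Big/\int_0^{g_n}\max(T,f_n)$$
transfers in the same way to $U$.

### 3.3 Synchronization at every load

**Theorem 1.** *Fix $b$ and $\eta\in(0,1]$. As $C\to\infty$, uniformly over solutions,*
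$$\liminf_n d_n\ge\frac\eta{2+\eta}-o(1),\qquad U\le1-\Big(\frac\eta{2+\eta}-b\Big)_+^2+o(1).$$

*Proof.* On a complete orbit, Markov's inequality gives $\ell_n\ge\mathbb P(X_n<\rho)\ge\eta$. The mean $y$ of the halving process satisfies $y'\le-y^2/2$, so
$$d_n\ge\frac{\ell_n}{2+\ell_n}.\tag{10}$$
The function $f_n$ rises from $1-d_n$ to $1$ with slope in $[\eta,1]$. Hence $1-u_n\ge\eta(d_n-b)_+^2/(2d_n)$. This bound is nondecreasing in $d_n$, and Lemma 2 concludes. ∎

## 4 Strong congestion: the fixed point

**Theorem 2.** *There are a constant $\theta\in(0.35,0.41)$ and a law $\mu^*$ with the following property. Fix $b$ and $\varepsilon>0$. If $C$ and $W/C$ are large enough ($W=\infty$ is allowed), then for every solution and all large $n$:*

- *$|\ell_n-1|\le\varepsilon$ and $|d_n-\theta|\le\varepsilon$;*
- *the law of $w(t_n)/C$ is within Lévy distance $\varepsilon$ of $\mu^*$.*

*Moreover,*
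$$\Big|U-\frac{\theta(2-\theta)}{\theta(2-\theta)+(\theta-b)_+^2}\Big|\le\varepsilon.$$

In the limit, utilization is full exactly when $Q_{max}\ge T\theta/(1-\theta)$.

For $\eta=1$, relation (9) gives $\ell_n=1$. The recursion is then the map $\Phi$ that sends the law of $X$ to the law of $Z+1-\mathbb EZ$. Here $Z$ is the halving process at time $1$, started from $X$. We show that $\Phi$ is a contraction of the convex set
$$\mathcal K=\{\text{laws on }[1/3,\infty)\text{ with }\mathbb EX=1,\ \mathbb EX^2\le11/9\}.$$

### 4.1 Moment bounds

Since $Jz^j=-(1-2^{-j})z^{j+1}$, the moments of the halving process started from a point are completely monotone in time.

Started from $x$, the process is at $x2^{-N}$ at time $1$, where
$$\mathbb P(N=0)=e^{-x},\qquad \mathbb P(N=1)=2(e^{-x/2}-e^{-x}).$$
By scaling, $G(x)=\mathbb E2^{-N}$ is the mean at time $x$ of the process started from $1$. So $G$ is decreasing and convex, and
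$$G(x)\ge1-\tfrac x2+\tfrac3{16}x^2-\tfrac7{128}x^3+\tfrac{105}{8192}x^4-\tfrac{651}{262144}x^5.$$
Replacing $N$ by $\min(N,2)$ gives
$$\mathbb E2^{-N}\le\tfrac14+\tfrac14e^{-x}+\tfrac12e^{-x/2},\qquad \mathbb E4^{-N}\le\tfrac1{16}+\tfrac9{16}e^{-x}+\tfrac38e^{-x/2}.$$

Let the law of $X$ be in $\mathcal K$. Its size-biased law has mean at most $11/9$, so Jensen's inequality gives $\mathbb EZ\ge G(11/9)>0.59$. Next, $xe^{-x}\le1/e$, and $xe^{-x/2}$ lies below its tangents at $1$ and at $11/9$, which are increasing. Therefore
$$\mathbb EZ\le\tfrac14+\tfrac1{4e}+\tfrac1{2\sqrt e},\qquad \mathbb EZ^2\le\tfrac{11}{144}+\tfrac9{16e}+\tfrac{11}{24}e^{-11/18}.$$
Numerically,
$$0.59<\mathbb EZ<0.65,\qquad \mathbb EZ^2<0.533.\tag{11}$$
In particular $\Phi(\mathcal K)\subset\mathcal K$.

### 4.2 The contraction estimate

Put $P=e^J$ and $\omega(z)=1+3/(1+3z)$.

**Lemma 3.** *There is $\lambda<1$ with the following property. Let $Z\ge0$ satisfy (11). Let $\psi\in C^2[0,\infty)$ satisfy $|\psi''|\le\omega$ and $\mathbb E\psi'(Z)=0$. Then $|(P\psi)''(x)|\le\lambda(1+1/x)$ for all $x>0$.*

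*Proof.* **An identity.** Let $S=x\,\partial_x$. The operator $J$ is bounded on each space $C^r[0,L]$, and $SJ=JS+J$. Hence $SP=P(S+J)$, and
$$S(S-1)P=P\big(S(S-1)+2JS+J^2\big).$$
This reads $x^2(P\psi)''=P(z^2\mathcal L\psi)$, where
$$\mathcal L\psi(z)=\psi''(z)+\psi'(z/2)-2\psi'(z)+\int_{z/2}^z\psi'-\frac12\int_{z/4}^{z/2}\psi'.$$
Writing $\psi'(y)=\psi'(z)-\int_y^z\psi''$ gives
$$\begin{aligned}\mathcal L\psi(z)={}&\psi''(z)-\Big(1-\frac{3z}8\Big)\psi'(z)-\int_{z/2}^z\Big(1+u-\frac{5z}8\Big)\psi''(u)\,du\\&+\frac12\int_{z/4}^{z/2}\Big(u-\frac z4\Big)\psi''(u)\,du.\end{aligned}\tag{12}$$

**A majorant.** Expand the first two moments by Taylor's formula, backwards from time $1$ to time $0$. Complete monotonicity gives
$$P\big(z+\tfrac12z^2+\tfrac3{16}z^3+\tfrac7{128}z^4+\tfrac{105}{8192}z^5\big)\le x,$$
$$P\big(z^2+\tfrac34z^3+\tfrac{21}{64}z^4+\tfrac{105}{1024}z^5\big)\le x^2.$$
So $P(z^2H)\le x+x^2$, where
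$$H(z)=\tfrac1z+\tfrac32+\tfrac{15}{16}z+\tfrac{49}{128}z^2+0.115z^3.$$
It remains to prove $|\mathcal L\psi|\le\lambda H$.

Since $\omega$ decreases and $\mathbb E\psi'(Z)=0$,
$$|\psi'(z)|\le\Big(\frac1z\int_0^z\omega\Big)\mathbb E|Z-z|\le\frac{8+7z}{2+4z}\,\mathbb E|Z-z|.$$
Here we used $\log(1+y)\le y(6+y)/(6+4y)$.

**The range $z\le8/3$.** By (11) and the inequality $|y|\le\frac14+y^2$,
$$\mathbb E|Z-z|\le0.783-1.18z+z^2.$$
Also $(1-3z/8)(4+7z/2)\le100/21$.

Both kernels in (12) are nonnegative and increasing in $u$. Their integrals are $z/2+z^2/16$ and $z^2/64$. The means of $\omega$ on the two intervals are at most $1+3/(1+2z)$ and $1+6/(1+2z)$, because the logarithmic mean exceeds the geometric mean. Chebyshev's integral inequality then gives $|\mathcal L\psi|\le\beta$, where
$$\beta=\omega+\frac z2+\frac{5z^2}{64}+\frac{\frac32z+\frac9{32}z^2+\frac{100}{21}(0.783-1.18z+z^2)}{1+2z}.$$
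Using $1/(1+3z)\le(1+3/z)/16$ and expanding,
$$\begin{aligned}z(1+2z)(H-\beta)&\ge0.81-3.294z+5.55z^2-3.87z^3+0.72z^4+0.23z^5\\&=(0.9-1.83z+z^2)^2+0.23z^3(z-1)^2\\&\quad+z^2(0.4011-0.44z+0.18z^2).\end{aligned}$$
The last quadratic has negative discriminant, so $\beta<H$.

**The range $z\ge8/3$.** Now $\mathbb E|Z-z|\le z$ by (11), so $|\psi'(z)|\le2.11z$. Also $\omega(z)\le4/3$, $\omega\le2$ on $[z/4,z]$, and the first kernel is at most $1+3z/8$ in absolute value. Hence
$$|\mathcal L\psi|\le\beta:=\tfrac43-z+1.2z^2,\qquad H-\beta\ge z\,(1.93-0.82z+0.115z^2)>0.$$

The ratio $\beta/H$ is continuous and less than $1$ on each range. It tends to $0$ at $0$ and at infinity. Its supremum $\lambda$ is therefore less than $1$. ∎

### 4.3 Proof of Theorem 2

On $\mathcal K$, use a weighted form of Zolotarev's distance [12]:
$$D(\mu,\nu)=\sup\Big\{\int\varphi\,d(\mu-\nu):\ \varphi\in C^2[1/3,\infty),\ |\varphi''(x)|\le1+1/x\Big\}.$$
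The means are equal and the variances are at most $2/9$, so $D\le1$.

Fix such a $\varphi$ and put $\mu_r=\nu+r(\mu-\nu)$ for $r\in[0,1]$. Let $Z$ and $g=1-\mathbb EZ\ge1/3$ correspond to $\mu_r$. Then
$$\frac d{dr}\int\varphi\,d\Phi(\mu_r)=\int P\psi\,d(\mu-\nu),\qquad \psi(z)=\varphi(z+g)-z\,\mathbb E\varphi'(Z+g).$$
Lemma 3 applies to $\psi$. Hence $D(\Phi\mu,\Phi\nu)\le\lambda D(\mu,\nu)$.

We next show that every complete $1$-orbit lies in $\mathcal K$. By (10), $\mathbb EZ_n\le2/3$, so $X_{n+1}\ge1/3$. For the halving process, computation (8) has no error term. After a truncation of $X_n$, it gives
$$\mathbb EZ_n^2\le\mathbb EX_n^2\,(\mathbb EZ_n)^{3/2}.$$
Suppose that $v=\sup_n\operatorname{Var}X_n$ exceeds $2/9$. Then $(1+v)y^{3/2}-y^2$ increases on $[0,2/3]$, so
$$v\le(1+v)(2/3)^{3/2}-4/9.$$
This forces $v<0.22$, a contradiction.

Any two complete $1$-orbits are thus within distance $\lambda^k$ for every $k$, so they coincide. One exists by Lemma 2. It equals its own shift, so it is a fixed point $\mu^*$ of $\Phi$.

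For this fixed point put $\theta=1-\mathbb EZ$, which lies in $(0.35,0.41)$ by (11). Then $d_n=g_n=\theta$ and $f_n(u)=1-\theta+u$. Computing $u_n$ gives the stated formula, and Lemma 2 concludes. ∎

## 5 Early congestion

**Theorem 3.** *Let $\eta>0$ be smaller than an absolute constant, and let $C\ge C_0(\eta,b)$. For every solution and all large $n$,*
$$\ell_n=5\eta+O(\eta^2),\qquad d_n=\tfrac52\eta+O(\eta^2),\qquad t_{n+1}-t_n=\big(\tfrac3{10}+O(\eta)\big)W.$$
*Moreover,*
$$U=1-\frac{(5\eta/2-b)_+^2+(\eta/2-b)_+^2}{6\eta}+O(\eta^2).$$
*The constants in the $O$ terms are absolute.*

For a buffer with $b\ll\eta$, an overload $\eta$ thus wastes a fraction close to $13\eta/12$ of the capacity.

We work on $\eta$-orbits and measure windows in units of $W$:
$$Y_n=X_n/\rho,\qquad V_n=Z_n/\rho,\qquad a_n=g_n/\rho.$$
Call $1-Y_n$ the *deficit* of the user. Its mean is $\eta$, so
$$\mathbb E(1-V_n-a_n)_+=\eta.\tag{13}$$

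### 5.1 First estimates

A user is *hit at $n$* if he is halved between $Y_n$ and $V_n$. This has probability $h_n=\mathbb E(1-e^{-\ell_nX_n})$. Since $1\le\mathbb EX_n^2\le\rho$ and $\eta\le\ell_n\le1$,
$$\ell_n/3\le h_n\le1-e^{-\ell_n},\qquad h_n=\ell_n-\ell_n^2/2+O(\ell_n^3).$$

We have $\mathbb P(V_n<1)\le\ell_n+h_n\le2\ell_n$. Therefore $\ell_{n+1}\le2\ell_n$ and $2\ell_na_n\ge(1-\eta)d_n$. Hit users have $V_n\le1/2$. With (10) and (13), these facts give
$$a_n\ge\frac{1-\eta}{4+2\ell_n},\qquad a_n\ge\frac12-\frac\eta{h_n}.\tag{14}$$

**On a complete orbit, $\ell_n^2\le5\eta$ for all $n$.** A user who is not hit and has $V_n+a_n\le1$ had deficit at least $a_n$. By Markov's inequality,
$$\ell_{n+1}\le1-e^{-\ell_n}+\eta/a_n.$$
Since $a_n\ge1/7$, the number $L=\sup\ell_n$ is $O(\sqrt\eta)$. Suppose $L^2>5\eta$, and take $\ell_{n+1}$ close to $L$. Then $\ell_n\ge\sqrt\eta$, so $a_n\ge\frac12-3\sqrt\eta$. The same inequality now gives $L^2\le4\eta+O(\eta^{3/2})$, a contradiction.

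**If $\ell_n^2\le5\eta$, then $a_n<1/2$.** With at most one halving, $(\frac12-V_n)_+\le(1-Y_n)/2$. A second halving adds at most $1/4$, and has probability at most $\rho^2\ell_n^2/4$. A third has probability $O(\ell_n^3)$. So
$$\mathbb E(\tfrac12-V_n)_+\le\eta/2+\ell_n^2/16+O(\ell_n^3)<\eta,$$
and (13) gives $a_n<1/2$. Hit users are then still below the maximum at the next overflow, so
$$\ell_{n+1}\ge h_n\ge\ell_n-\ell_n^2.\tag{15}$$

### 5.2 The second order drift

**Lemma 4.** *Suppose that $\ell_j^2\le5\eta$ for $n-20\le j\le n$, and write $\ell=\ell_n$. Then*
$$a_n=\tfrac12-\eta/\ell+O(\ell).\tag{16}$$
*If also $\ell_j\ge4.5\eta$ for these $j$, then*
$$\ell_{n+1}=\ell-\tfrac12\ell^2+\tfrac14\chi_n'\ell_{n-1}^2+\chi_n\big(\tfrac12+a_{n-2}\big)\ell_{n-2}\ell_{n-1}+O(\ell^3).\tag{17}$$
*Without this last assumption, (17) holds with $\ge$.*

*Here $\chi_n\in[0,1]$ equals $1$ if $a_n+a_{n-1}+\frac12a_{n-2}<\frac34$, and equals $0$ if this sum exceeds $\frac34$. The number $\chi'_n$ obeys the same rule for the sum $a_n+a_{n-1}$.*

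*Proof.* By Section 5.1, these $\ell_j$ are comparable to $\ell$, and $\frac14-O(\ell)\le a_j<\frac12$.

Only users with $V_n+a_n\le1$ contribute to (13) or to $\ell_{n+1}$. Classify them by their halvings since they last left the maximum. Five recoveries with no halving between them bring any window to the maximum. So a user with at least three such halvings had three in the last twelve cycles. This has probability $O(\ell^3)$. Likewise, two halvings have probability $O(\ell^2)$.

A single halving at $n-1$ leaves the deficit $(\frac12-a_{n-1}-a_n)_+=O(\ell)$. An earlier single halving leaves none. Equation (13) thus reads $\eta=\ell(\frac12-a_n)+O(\ell^2)$, which is (16).

If all $\ell_j\ge4.5\eta$, then $a_j\ge0.26$ by (14). Two recoveries then erase a single halving, and three erase two halvings. The only remaining histories with at most two halvings are the following.

| Halvings at | Probability | $1-V_n-a_n$ |
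|---|---|---|
| $n$ | $\ell+O(\ell^2)$ | $\frac12-a_n$ |
| $n,\ n$ | $\frac14\ell^2+O(\ell^3)$ | $\frac34-a_n$ |
| $n-1,\ n$ | $(\frac12+a_{n-1})\ell_{n-1}\ell+O(\ell^3)$ | $\frac34-\frac12a_{n-1}-a_n$ |
| $n-1,\ n-1$ | $\frac14\ell_{n-1}^2+O(\ell^3)$ | $\frac34-a_{n-1}-a_n$ |
| $n-2,\ n-1$ | $(\frac12+a_{n-2})\ell_{n-2}\ell_{n-1}+O(\ell^3)$ | $\frac34-\frac12a_{n-2}-a_{n-1}-a_n$ |

In (9), the users hit at $n$ contribute $h_n$. The last two rows give the other two terms of (17). Without the assumption $\ell_j\ge4.5\eta$, further histories can only add to the count. ∎

The last row switches when the $a_j$ cross $3/10$. So the period of the whole system is set by the few users who are hit in two consecutive overflows.

### 5.3 Proof of Theorem 3

Consider a complete orbit. Let $L_1$ and $L_2$ be large absolute constants.

**Lower barrier.** Suppose $\ell_n\le5\eta-L_1\eta^2$. By (15), $\ell_{n-1}$ and $\ell_{n-2}$ are at most $\ell_n+O(\eta^2)$. By (16), $a_{n-2},a_{n-1},a_n<3/10$, so $\chi_n=\chi_n'=1$.

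By (14) and (16), these three $a_j$ are at least $\frac14-O(\eta)$, and the three $\ell_j$ are at least $4\eta-O(\eta^2)$. Lemma 4 gives
$$\ell_{n+1}-\ell_n\ge\big(-\tfrac{25}2+4+12\big)\eta^2-O(\eta^3)\ge3\eta^2.$$
Together with (15), this shows that the region $\ell\ge5\eta-(L_1+25)\eta^2$ is reached in $O(1/\eta)$ steps and is never left. A complete orbit therefore always lies in it. So (17) holds, and $\ell_{n+1}-\ell_n=O(\ell_n^2)$.

**Upper barrier.** Suppose $\ell_n\ge5\eta+L_2\eta^2$. Then
$$\tfrac15-\eta/\ell_n\ge\min(1/10,\ L_2\ell_n/500).$$
For $n-2\le j\le n$ we have $a_j=\frac12-\eta/\ell_n+O(\ell_n)>3/10$. Hence $\chi_n=0$ and
$$\ell_{n+1}\le\ell_n-\ell_n^2/5.$$
As before, a complete orbit must satisfy $\ell_n\le5\eta+O(\eta^2)$ for all $n$.

Thus $\ell_n=5\eta+O(\eta^2)$, and $a_n=3/10+O(\eta)$ by (16).

**The profile.** Outside a mass $O(\eta^2)$, the variable $1-V_n$ takes three values. It equals $1/2$ on a mass $5\eta$, equals $1/5+O(\eta)$ on another mass $5\eta$, and vanishes elsewhere. So for $0\le s\le a_n$,
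$$1-f_n(\rho s)=\eta\,\phi(s)+O(\eta^2),\qquad \phi(s)=5\big(\tfrac12-s\big)+5\big(\tfrac15-s\big)_+-1.$$
The function $\phi$ falls from $5/2$ to $1/2$ with slope $-10$, and then to $0$ with slope $-5$. Hence
$$\begin{aligned}1-u_n&=\frac{10}3\int_0^{3/10}(\eta\phi-b)_++O(\eta^2)\\&=\frac{(5\eta/2-b)_+^2+(\eta/2-b)_+^2}{6\eta}+O(\eta^2).\end{aligned}$$
The depth is $1-f_n(0)$, and the period follows from (4). Lemma 2, applied with error $\eta^2$, concludes. ∎

## 6 Instability analysis: chaos at the onset of congestion

Theorem 3 confines $\ell_n$ to a band of width $O(\eta^2)$. Inside this band it need not settle. The next statement concerns the original equations, with $C$ and $W$ finite.

**Theorem 4.** *Fix $b$. Let $0<\eta\le\eta_1(b)$ and $C\ge C_1(\eta,b)$, and put $n_1=\lfloor1/(6\eta)\rfloor$. Every infinite concatenation of the words $(+,-,-)$ and $(+,+,-,-)$ is the sign sequence of $(\ell_{n+1}-\ell_n)_{n\ge n_1}$ for some solution. For this solution, $|\ell_{n+1}-\ell_n|\ge2\eta^2$ for all $n\ge n_1$.*

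In particular, the number of distinguishable loss sequences grows exponentially with their length. Uncountably many of them are not asymptotically periodic.

### 6.1 A normal form

For orbits and for solutions, put $a_n=g_n/\rho$ and
$$\sigma_n=\frac5{4\eta}\Big(a_n+a_{n-1}+\frac{a_{n-2}}2-\frac34\Big),\qquad \xi_n=\frac5{16}+\frac{\ell_{n+1}-\ell_n}{20\eta^2}.$$

Take an orbit with $\ell_j\in[4.5\eta,8\eta]$ for $n-50\le j\le n+1$, and with $|\sigma_n|\le10$. By Lemma 4, $\ell_j=5\eta+O(\eta^2)$ and $a_j=3/10+O(\eta)$ for $n-4\le j\le n+1$. Then (17) gives $\xi_j=\chi_j+O(\eta)$ for $n-2\le j\le n$.

We can also sharpen (16) for $n-2\le j\le n+1$. The first row of the table has probability $\ell_j+c_1\eta^2+O(\eta^3)$. The other rows contribute $c_2\eta^2+O(\eta^3)$ to (13). Here $c_1$ and $c_2$ are absolute constants. So, with another absolute constant $c_3$,
$$a_j=\tfrac12-\eta/\ell_j+c_3\eta+O(\eta^2).$$
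Taking differences gives $a_{j+1}-a_j=\frac45\eta(\xi_j-\frac5{16})+O(\eta^2)$.

Fix $\varepsilon=10^{-3}$. By Lemma 2, for $\eta$ small and then $C$ large, solutions satisfy the following under the same hypotheses:
$$\Big|\sigma_{n+1}-\Big(\sigma_n+\xi_n+\xi_{n-1}+\frac{\xi_{n-2}}2-\frac{25}{32}\Big)\Big|\le\varepsilon,\tag{18}$$
$$\sigma_j\ge\varepsilon\Rightarrow|\xi_j|\le\varepsilon,\qquad \sigma_j\le-\varepsilon\Rightarrow|\xi_j-1|\le\varepsilon\qquad(n-2\le j\le n).\tag{19}$$

### 6.2 A family of initial states

For $p\in[6,7]$, put a mass $p\eta$ of users at $W(1-1/p)$ and the others at $W$. Take the constant history $F=C$, $Q=b$, $K=0$, $B_o=C$. This is a regular overflow.

**Limit orbits.** A limit orbit of these solutions has $\ell_0=p\eta$. For $n\le100$, induction shows that $\ell_n=p\eta+O(\eta^2)$, and that all deficits are at most $1/5$ outside a mass $O(\eta^2)$. Indeed, Section 5.1 gives $\frac13-O(\eta)\le a_n<\frac12$. So, outside a mass $O(\eta^2)$, only the users hit once from the maximum at $n$ have $V_n+a_n\le1$.

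After that, the two barriers of Section 5.3 keep $\ell_n$ in $[4.9\eta,7.1\eta]$. In this range $a_n<3/8$, so $\chi_n'=1$. As long as the $\sigma_n$ stay positive, (17) gives
$$\eta/\ell_n=1/p+n\eta/4+O(\eta)\qquad(n\le n_1).$$
By (16), $\sigma_n$ changes sign when $\eta/\ell_n=\frac15+O(\eta)$. Note that $\frac17+\frac1{24}<\frac15<\frac16+\frac1{24}$.

By Lemma 2 and Section 5.3, the solutions therefore have these properties for $C$ large:

1. $\ell_n\in[4.5\eta,8\eta]$ for all $n$ and $p$;
2. $\sigma_n>1$ for $2\le n\le100$ and all $p$;
3. $\sigma_n>1$ for $2\le n\le n_1$ when $p=7$;
4. $\sigma_n<1/4$ for some $n<n_1$ when $p=6$.

**Continuity.** For fixed $C$, each $\ell_n$ and $a_n$ is continuous in $p$. To see this, note that (1), (5) and property 1 give $d_n\le7\eta$. For $\eta$ small compared with $b$, equation (6) shows that the queue never empties. So $B_o=C$.

Now proceed by steps of length $T$. Outside back-off, $A=C/F(\tau)$ and $\kappa=0$. During back-off, use (5). In both cases the primitives of $A$ and $A\kappa$ depend continuously, in the uniform norm, on the past of $(F,Q)$ and on $t_n$.

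The window law depends continuously on these primitives and on the initial law. This is seen by triggering each halving when $\int A\kappa w$ reaches an independent exponential variable. Then $Q$ is given by (6). Finally, $t_{n+1}$ is continuous because $F$ reaches $C$ with speed at least $\eta/6$.

### 6.3 Proof of Theorem 4

Say that a closed interval $I$ of values of $p$ is *ready at $n$* if $\sigma_{n-1},\sigma_{n-2}\ge\varepsilon$ on $I$ and $\sigma_n(I)=[-\varepsilon,\varepsilon]$. By (19), $\xi_n(I)$ then contains $[\varepsilon,1-\varepsilon]$.

We repeatedly use the following fact, as in [13]. If the continuous image of a closed interval contains a compact interval, then some closed subinterval is mapped exactly onto it.

**An interval ready at $n_1$.** Let $p^*$ be the largest $p$ such that $\min_{2\le n<n_1}\sigma_n\le1/4$. It exists and is less than $7$, by properties 3 and 4. On $[p^*,7]$ this minimum is at least $1/4$. At $p^*$ it equals $1/4$ and is attained at some $j>100$.

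By (18) and (19), $\sigma_{j+1}(p^*)<-1/2$, so $j+1=n_1$. Since $\sigma_{n_1}(7)>1$, some subinterval of $[p^*,7]$ is ready at $n_1$.

Now let $I$ be ready at $n$, and write $x=\xi_n$. Below, $\approx$ means equality within $20\varepsilon$, and each relation follows from (18) and (19). On $I$ we have $\sigma_{n+1}\approx x-25/32$.

**The word $(+,-,-)$.** Restrict $I$ so that $x$ ranges over $[7/8,31/32]$. Then, in turn,
$$\sigma_{n+1}>\varepsilon,\qquad \sigma_{n+2}\approx2x-\tfrac{50}{32}\ge\tfrac3{16},\qquad \sigma_{n+3}\approx\tfrac52x-\tfrac{75}{32}.$$
The last expression runs from $-5/32$ to $5/64$. So a subinterval is ready at $n+3$. On it,
$$(\xi_n,\xi_{n+1},\xi_{n+2})\approx(15/16,\,0,\,0).$$

**The word $(+,+,-,-)$.** Restrict $I$ instead so that $\sigma_{n+1}$ ranges over $[-\varepsilon,\varepsilon]$. Then $x\approx25/32$, and $y=\xi_{n+1}$ covers $[\varepsilon,1-\varepsilon]$. Restrict again so that $y$ ranges over $[1/4,3/4]$. Then
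$$\sigma_{n+2}\approx y,\qquad \sigma_{n+3}\approx2y-\tfrac{25}{64}\ge\tfrac7{64},\qquad \sigma_{n+4}\approx\tfrac52y-\tfrac{75}{64}.$$
The last expression runs from $-35/64$ to $45/64$. So a subinterval is ready at $n+4$. On it,
$$(\xi_n,\dots,\xi_{n+3})\approx(25/32,\,15/32,\,0,\,0).$$

Since $\ell_{j+1}-\ell_j=20\eta^2(\xi_j-5/16)$, these two choices produce the two words, with increments of size at least $2\eta^2$. Any sequence of choices gives nested nonempty compact intervals. A point of their intersection gives the required solution. ∎

## 7 Comparison with RED and with simulations

### 7.1 RED

Reynier proposes a RED slope of order $1/W$. For utilization, it is enough to know that the queue stays away from zero. We prove this by the classical bounding argument for delayed negative feedback [14]. No convergence to equilibrium is claimed.

**Proposition 1.** *Fix $b$, $\eta\in(0,1)$, $\gamma>0$ and $Q_{min}\in(0,b)$. Let $K=\gamma(Q-Q_{min})_+/W$. Start from the constant history $Q=Q_{min}$, $F=C(T+Q_{min})$, $B_o=C$, with any window law of that mean. For $C$ large, $Q(t)=Q_{min}+O(1/C)$ for all $t$. Hence $U=1$.*

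*Proof.* Put $q=C(Q-Q_{min})$. While $|q|$ is below a fixed constant, we have $B_o=C$ and $K,\kappa=O(C^{-2})$. Differentiation gives
$$F=C(T+Q)+\int_\tau^tB_iK=C(T+Q_{min})+O(1).$$
With $R_0=T+Q_{min}$, it follows that $t-\tau=R_0+O(1/C)$ and
$$R_0\,q'=1-M-\frac{\gamma F_2}{2CW}\,q(\tau)_++O(1/C).$$
Here $\eta\le1-M\le1$ and $(1-\eta)T^2\le F_2/(CW)\le1$.

So $q(t)\le q(\tau)+2$, and $q'<0$ whenever $q(\tau)\ge q_0:=4/(\gamma(1-\eta)T^2)$. Hence $q\le q_1:=q_0+2$. It follows that $q(t)\ge q(\tau)-\gamma q_1$. Also $q'>0$ whenever $q(\tau)\le0$. Hence $q\ge-\gamma q_1$.

A constant larger than $(1+\gamma)q_1$ is therefore never reached by $|q|$. ∎

By Theorem 1, for large windows and these initial states, RED has strictly higher utilization than drop-tail whenever $b<\eta/(2+\eta)$.

### 7.2 Reynier's example

In the simulations of [1], $b=1/6$, $W=64$, and $C\approx1404/N$ for $N$ users. The leading term of Theorem 3 predicts that bandwidth starts to be lost at $\eta=2b/5$, that is, at $N\approx23.5$. Reynier reports nearly full utilization with 23 and 24 users, and a visible loss from 25 on. This is only a consistency check, since we have not shown that these parameters lie within our thresholds.

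## 8 Conclusion

With large windows, the mean field equations themselves determine how strongly drop-tail synchronizes users. Under strong congestion, each overflow removes a universal fraction $\theta$ of the mean window. Under early congestion, it removes about $5\eta/2$. The users hit in two consecutive overflows select this second value, and they also make the fine structure of the oscillation chaotic.

## 9 Related works

### 9.1 Synchronization and buffer sizing

The closest earlier work is that of Lautenschlaeger [4]. He observed that an overflow lasts one round trip and destroys the window increments of that round trip. This is the mechanism of the first phase in Lemma 1. Giving every hit flow the same window, he estimated the drop of the queue at two thirds of the bandwidth-delay product, without delayed acknowledgements. He concluded that the required buffer does not shrink with the number of flows. His argument is not a convergence proof, and it leaves out window-limited flows.

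The square root rule of Appenzeller, Keslassy and McKeown [5] assumes independent windows. The bounds of Spang, Arslan and McKeown [6] for Reno assume a limit on the number of flows that see a loss. Our recursion resembles the AIMD model of Baccelli and Hong [7], where the synchronization rate is an input. Here the loss bursts and the window law are both derived.

Limit cycles of drop-tail are also studied in [8, 9], in models that follow aggregate windows.

### 9.2 Chaos in TCP

Veres and Boda [10] found chaotic behavior in packet simulations. Ranjan and Abed [11] obtained Li–Yorke chaos for a one-dimensional TCP-RED map. We know of no earlier proof of chaos for the mean field equations of TCP with drop-tail.

## 10 Further works

A formula for intermediate loads remains open, and so do explicit thresholds on $C$. Theorem 4 shows that chaotic solutions exist, but not that they are typical. Mixed propagation delays, and initial states with losses already in flight, are not covered.
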